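# Dicing Without Slicing: The Computational Cost of Label-Free Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PQ-learner receives labeled examples from a distribution $P$ and unlabeled examples from an arbitrary distribution $Q$, and it may reject points that it cannot classify. The Slice-and-Dice algorithm of Kalai and Kanade (2021) consults the training labels before deciding what to reject. We ask whether an efficient learner must do so. Statistically the labels are not needed for this decision, but we show that computationally they are. Label-free rejection for a class $C$ is equivalent to positive reliable learning of the class $C\oplus C$ of disagreement regions. If one-way functions exist, there is a PQ-learnable class for which no efficient label-free rule can keep both error and rejection below the rate $1/3$ of blind guessing. Even with an ERM oracle, which suffices for PQ-learning, label-free rejection can require exponentially many oracle calls. On the other hand, it is efficient for every class with an efficient statistical query agnostic learner.

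## 1 Introduction

Suppose that an unknown function $f$ from a class $C$ labels training data drawn from $P$, while the test data are drawn from an unrelated distribution $Q$. In the PQ model of Goldwasser et al. (2020), the learner also sees unlabeled test examples and may abstain. It must make few errors under $Q$ and few rejections under $P$. Kalai and Kanade (2021) proved that this task is computationally equivalent to reliable learning. Their algorithm has two steps:

(a) *Slice.* Learn a classifier from the labeled data, and split the domain according to its predictions.

(b) *Dice.* Within each part, repeatedly train a classifier to tell $Q$ from $P$, and reject the points that it flags.

They explain the first step with a four-point example, in which no homogeneous halfspace tells $Q$ from $P$ until the domain has been sliced. That example only excludes distinguishers taken from $C$, and an intersection of two halfspaces handles it. Meanwhile, their learner for parities rejects the points outside the span of the training inputs, a rule that never looks at a label. So is slicing an artifact of one algorithm, or does deciding what to reject really require labels?

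We show that it requires labels, for computational reasons. We call an algorithm that chooses the rejection region from unlabeled data a *filter*. Our results are as follows.

1. A class $C$ has an efficient filter if and only if $C\oplus C$ is positive reliably learnable (Theorems 1 and 2).
2. If one-way functions exist, some PQ-learnable class has no efficient filter, even at a constant accuracy arbitrarily close to that of blind guessing (Theorem 4). In fact, a PQ-learnable class of circuits with no efficient filter exists exactly when circuits are not reliably learnable (Theorem 5).
3. A black-box filter may need $2^{\Omega(d)}$ calls to an Empirical Risk Minimization (ERM) oracle and its other oracles, for a class of VC dimension at most $d$ (Theorem 6).
4. If $C$ has an efficient agnostic learner that reads labels only through statistical queries, then slicing is unnecessary (Theorem 7).

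Kalai and Kanade place PQ-learning between PAC learning and agnostic learning. The third result shows that label-free rejection does not reduce, in a black-box way, even to the top of that hierarchy. As a by-product, we also derive both separations in their hierarchy from any one-way function. Their evidence rested on the hardness of DNF and of noisy parity.

There are two qualifications. The class in Theorem 4 depends on a public random string, which works with probability $1-2^{-n}$, and we do not construct such a string explicitly. Also, the separation from ERM is proved only in the oracle model.

### 1.1 Label-free rejection

A filter sees unlabeled samples from $P$ and $Q$ and commits to a set $A$ of accepted points. Only then are the training labels revealed, and a predictor must classify all of $A$. This describes the common practice of running an out-of-distribution detector as a preprocessing step. One such filter serves every target in $C$.

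If two concepts agree under $P$, the filter must reject most of the test mass on which they differ, since either could be the target. A learner with labels has this duty only for pairs that fit the labels. A filter has it for all pairs. This changes the VC dimension by a constant factor, but it can make the search problem much harder.

### 1.2 Tagged classes

The main construction makes an arbitrary efficiently computable family $G_k$, such as a pseudorandom function, PQ-learnable. We append a constant number of dummy bits $b$ to each input $x$. At one value of $b$, the *tag* $T_k(x)$, we force the label to be 1. At a second value we force it to be 0.

It is easy to hide a key in a few labels. The difficulty is that $P$ is arbitrary and may avoid every modified point. We therefore design the tags so that *avoiding them also reveals the key*. Each labeled example excludes one value of $T_k(x)$. From any sufficiently long polynomial-size list of exclusions at distinct inputs, we recover a short list containing $k$ in polynomial time.

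Unlabeled examples with random dummy bits exclude nothing. Moreover, the forced labels cancel in the XOR of two concepts with the same tags. The filter is thus left facing $G_k$ itself.

### 1.3 Related work

Reliable learning is due to Kalai, Kanade and Mansour (2012). Kanade and Thaler (2014) gave early evidence that it is easier than agnostic learning. Klivans et al. (2026) showed that distribution-free testable learning with distribution shift is also equivalent to PQ-learning.

Comparing two distributions through all disagreement regions is the idea behind the divergences of Ben-David et al. (2010) and Mansour et al. (2009). The closest computational work is that of Chandrasekaran et al. (2024). They prove hardness of computing this global discrepancy, and give efficient tests for a version localized at a learned classifier. A filter need not compute the discrepancy, so their result does not answer our question.

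For structured training distributions, the outlier removal of Goel et al. (2024) uses only the marginals. Chandrasekaran et al. (2026) obtain exponentially better bounds by weighting their tests with a learned classifier. We know of no earlier proof that such use of the labels can be computationally unavoidable.

Several of our tools are borrowed. The decoder linearizes disequations, as in Friedl et al. (2003) and Arora and Ge (2011). It prunes keys one prefix at a time, as in the hierarchical subspace-evasive sets of Guruswami and Xing (2012). Pairing evasive sets by an inner product goes back to Pudlák and Rödl (2004). Theorem 7 combines the zero-answer simulation used to characterize statistical query learning (Blum et al., 1994; Feldman, 2012) with multiaccuracy boosting (Trevisan et al., 2009; Hébert-Johnson et al., 2018). Stavropoulos (2026) makes a different use of multiaccuracy under distribution shift.

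## 2 Preliminaries and Background

We consider families of classes indexed by $n$. The domain $X$ consists of bit strings of length $O(n)$. Every class contains the constants 0 and 1 and has VC dimension $\mathrm{poly}(n)$. *Efficient* and *learnable* refer to time $\mathrm{poly}(n,1/\epsilon,1/\delta)$, and hypotheses are given as circuits.

The oracle $\mathsf{EX}(P)$ returns $x\sim P$, and $\mathsf{EX}(P,f)$ returns $(x,f(x))$. We write $\bar A=X\setminus A$ and $C\oplus H=\{f\oplus h: f\in C,\ h\in H\}$. For a distribution $D$ on $X\times\{0,1\}$, let
$$\mathrm{false}^+_D(h)=\Pr_D[h(x)=1,\,y=0],\qquad \mathrm{false}^-_D(h)=\Pr_D[h(x)=0,\,y=1].$$

Cryptographic security is against polynomial-size circuits. A family $G_k:\{0,1\}^n\to\{0,1\}$ is *weakly pseudorandom* if, for a random key $k$, polynomially many pairs $(x,G_k(x))$ with uniform $x$ are indistinguishable from randomly labeled points. If one-way functions exist, there is such a family with $n$-bit keys that is computable in polynomial time (Goldreich et al., 1986; Håstad et al., 1999).

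### 2.1 PQ Learning and Reliable Learning

**Definition 1 (PQ Learning).** $C$ is PQ-learnable if an efficient algorithm does the following for all $P,Q$ and $f\in C$. Given $\mathsf{EX}(P,f)$ and $\mathsf{EX}(Q)$, it outputs $h:X\to\{0,1,\bot\}$ such that, with probability at least $1-\delta$, both $P(h=\bot)\le\epsilon$ and $Q(h=1-f)\le\epsilon$.

**Definition 2 (Reliable Learning).** $C$ is positive reliably learnable if an efficient algorithm does the following for every $D$. Given samples from $D$, it outputs $h$ such that, with probability at least $1-\delta$, both $\mathrm{false}^+_D(h)\le\epsilon$ and $\mathrm{false}^-_D(h)\le\mathrm{opt}_++\epsilon$. Here $\mathrm{opt}_+$ is the least false negative rate of a concept in $C$ with no false positives. $C$ is reliably learnable if this holds for both $C$ and its class of complements.

Kalai and Kanade (2021, Theorems 1 and 2) prove that $C$ is PQ-learnable if and only if it is reliably learnable.

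### 2.2 Label-Free PQ Learning

**Definition 3 (Label-Free PQ Learning).** A *filter* uses $\mathsf{EX}(P)$ and $\mathsf{EX}(Q)$ to output a set $A\subseteq X$. A *predictor* then receives the filter's whole view, the labels of the filter's examples from $P$, and access to $\mathsf{EX}(P,f)$ and $\mathsf{EX}(Q)$. It outputs $h:X\to\{0,1\}$. The filter is an $(\epsilon,\delta)$-*filter for* $C$ if there is a predictor such that, for all $P,Q$ and $f\in C$, with probability at least $1-\delta$,
$$P(\bar A)\le\epsilon\qquad\text{and}\qquad Q(A\cap\{h\ne f\})\le\epsilon.$$
$C$ is *filterable* if one efficient algorithm provides such a filter for all $\epsilon,\delta$. It is *label-free PQ-learnable* if the predictor is efficient as well.

A label-free PQ-learner is in particular a PQ-learner. Our lower bounds concern filters, so they hold even when the predictor has unlimited time and data.

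## 3 Equivalence Results

This section identifies the problem that a filter has to solve. Theorem 1 builds a filter from a reliable learner, and Theorem 2 goes in the other direction.

The idea is to dice against the *errors* of a hypothesis that has not yet been trained. If the eventual hypothesis $h$ is accurate enough under $P$, then $f\oplus h$ vanishes on every training point seen by the filter. The filter therefore already knows the labels of this function. Algorithm 1 is a simplified form of the dicing step of Kalai and Kanade, run with all training labels equal to 0.

> **Algorithm 1: Dicing without labels**
>
> **Inputs:** $\epsilon,\delta$; oracles $\mathsf{EX}(P),\mathsf{EX}(Q)$; a positive reliable learner for a class $\mathcal E$.
>
> 1. Let $R=\lceil 2/\epsilon\rceil$, $\alpha=\epsilon/(4R)$ and $A_0=X$.
> 2. For $i=1,\dots,R$:
>    - Define $D_i$ as follows. Draw $x\sim Q$ and toss a fair coin. If the coin is heads and $x\in A_{i-1}$, output $(x,1)$. Otherwise output $(x',0)$ with $x'\sim P$.
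>    - Run the reliable learner on $D_i$ with parameters $(\alpha,\delta/R)$ to get $c_i$.
>    - Let $A_i=A_{i-1}\cap\{c_i=0\}$.
> 3. Return $A=A_R$.

**Lemma 1.** *With probability at least $1-\delta$, Algorithm 1 returns a set with $P(\bar A)\le\epsilon/2$ such that $Q(A\cap\{e=1\})\le\epsilon$ for every $e\in\mathcal E$ with $P(e=1)=0$.*

We first use the lemma and then prove it.

**Theorem 1.** *If $C\oplus C$ is positive reliably learnable, then $C$ is filterable. If $C$ is PAC learnable with hypotheses in a class $H\supseteq C$, and $C\oplus H$ is positive reliably learnable, then $C$ is label-free PQ-learnable.*

*Proof.* We begin with the second claim. The filter is Algorithm 1 with $\mathcal E=C\oplus H$ and parameters $(\epsilon,\delta/3)$. Let $s$ bound the number of examples that it draws from $P$, and put $\gamma=\min\{\epsilon/2,\delta/(3s)\}$. The predictor uses fresh labeled examples to find, with probability at least $1-\delta/3$, a hypothesis $h\in H$ with $P(h\neq f)\le\gamma$.

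Fix such an $h$, which is independent of the filter's run. Let $e=f\oplus h$, and let $P'$ be $P$ conditioned on $e=0$. The total variation distance between $P$ and $P'$ is at most $\gamma$. The runs of the filter on $P$ and on $P'$ can therefore be coupled to agree except with probability $s\gamma\le\delta/3$. By Lemma 1 for $P'$, except with a further probability $\delta/3$,
$$P(\bar A)\le P'(\bar A)+\gamma\le\epsilon,\qquad Q(A\cap\{h\ne f\})\le\epsilon .$$

For the first claim, take $H=C$. The predictor finds a concept consistent with a large enough sample by exhaustive search. ∎

*Proof of Lemma 1.* Suppose that all $R$ calls succeed. At least half the mass of $D_i$ consists of negatively labeled draws from $P$, so $P(c_i=1)\le2\alpha$. Hence $P(\bar A)\le2\alpha R=\epsilon/2$.

If $P(e=1)=0$, then $e$ has no false positives under $D_i$. Comparing the false negative rates of $c_i$ and $e$ gives
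$$\tfrac12Q(A_i)\le\tfrac12Q(A_{i-1}\cap\{e=0\})+\alpha .$$
Since $A\subseteq A_{i-1}$, it follows that $Q(A\cap\{e=1\})\le Q(A_{i-1})-Q(A_i)+2\alpha$. Averaging over $i$ bounds the left side by $1/R+2\alpha\le\epsilon$. ∎

The class $C\oplus C$ has VC dimension $O(\mathrm{VC}(C))$. If running time is ignored, the same proof thus gives a label-free PQ-learner with polynomial sample complexity for every class.

The next observation underlies the converse and all of our lower bounds.

**Lemma 2.** *Suppose that $f,g\in C$ agree on the support of $P$. With probability at least $1-2\delta$, an $(\epsilon,\delta)$-filter for $C$ returns a set with $P(\bar A)\le\epsilon$ and $Q(A\cap\{f\ne g\})\le2\epsilon$.*

*Proof.* The pair $(A,h)$ has the same distribution under the two targets. So with probability at least $1-2\delta$ it meets the guarantee for both. Wherever $f\neq g$, the hypothesis $h$ differs from one of them. ∎

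**Theorem 2.** *If $C$ is filterable, then $C\oplus C$ is positive reliably learnable.*

*Proof.* Given $D$, first estimate the label probabilities. Either one label is found to have probability at most $\epsilon$, and a constant hypothesis suffices, or both have probability at least $\epsilon/2$. In the latter case we can efficiently sample the distributions $P$ and $Q$ of $x$ given $y=0$ and $y=1$, respectively. Run the filter on them and output the indicator of $\bar A$.

Let $f\oplus g$ attain $\mathrm{opt}_+$. It has no false positives, so Lemma 2 applies. Our false positive rate is at most $P(\bar A)\le\epsilon$. Our false negative rate is at most $\mathrm{opt}_++Q(A\cap\{f\ne g\})\le\mathrm{opt}_++2\epsilon$. Rescale $\epsilon$ and $\delta$ to finish. ∎

In particular, a properly PAC learnable class $C$ is label-free PQ-learnable if and only if $C\oplus C$ is positive reliably learnable.

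## 4 Separation Results

### 4.1 Algorithm for Learning Tagged Classes

The following lemma supplies the tags. It needs no assumption, and its proof is in Appendix A.

**Lemma 3.** *Fix a constant $r\ge2$. There are polynomials $m=m(n)$ and $t=t(n)$, and tags $T_k(x)\in\mathbb F_2^r$ for $k,x\in\{0,1\}^n$, computable in polynomial time from $k$, $x$ and a seed $\sigma\in\{0,1\}^{\mathrm{poly}(n)}$, with the following property for all but a $2^{-n}$ fraction of seeds.*

*Given $\sigma$ and any $m$ pairs $(x_i,\beta_i)\in\{0,1\}^n\times\mathbb F_2^r$ with distinct $x_i$, a polynomial-time algorithm lists at most $t$ keys. The list includes every $k$ such that $T_k(x_i)\ne\beta_i$ for all $i$.*

Call these seeds *good*. The seed is public and is given to every algorithm.

Let $G_k:\{0,1\}^n\to\{0,1\}$, for $k\in\{0,1\}^n$, be any family computable in polynomial time. Fix a nonzero $u\in\mathbb F_2^r$. For $j\in\{0,1\}$ and $(x,b)\in\{0,1\}^n\times\mathbb F_2^r$, define
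$$c_{k,j}(x,b)=\begin{cases}1&\text{if } b=T_k(x),\\ 0&\text{if } b=T_k(x)+u,\\ j\cdot G_k(x)&\text{otherwise.}\end{cases}$$
The *tagged class* $C_G$ consists of these functions and the two constants. For each $x$, the concept $c_{k,1}$ differs from $G_k(x)$ at exactly one of the $2^r$ values of $b$. Also,
$$(c_{k,0}\oplus c_{k,1})(x,b)=G_k(x)\cdot\mathbf 1\big[b\notin\{T_k(x),\,T_k(x)+u\}\big].\tag{1}$$

**Theorem 3.** *For every $G$ and every good seed, $C_G$ is PQ-learnable. The learner uses no test examples, and its hypothesis is correct wherever it does not reject.*

*Proof.* We give an online learner that never errs and abstains polynomially often, as in the KWIK model of Li et al. (2011).

At first it stores examples, predicts on stored points, and abstains elsewhere. After at most $2^rm$ abstentions it holds examples with $m$ distinct values of $x$. If the target is $c_{k,j}$, then an example $(x,b)$ with label $y$ certifies that
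$$T_k(x)\ne b+yu .$$
The learner passes $m$ such exclusions to the algorithm of Lemma 3. It forms a list containing the two constants and both concepts for each returned key. This list contains the target.

From then on, the learner predicts when the remaining candidates agree. Otherwise it abstains and uses the label to discard a candidate. It abstains at most $U=2^rm+2t+2$ times in all.

Run this learner on $\mathsf{EX}(P,f)$, updating only after abstentions. Stop after $\lceil\epsilon^{-1}\ln((U+1)/\delta)\rceil$ consecutive predictions. At most $U+1$ hypotheses are tried. Each one with rejection rate above $\epsilon$ survives with probability at most $\delta/(U+1)$. ∎

### 4.2 Hardness of Filtering Tagged Classes

**Lemma 4.** *Let $G$ be weakly pseudorandom, viewed as a function on $X$ that ignores any dummy bits. Suppose that for every $k$ there are $f,g\in C$ that agree wherever $G_k=0$ and differ on at least a $1-\eta$ fraction of the points where $G_k=1$. If $\epsilon,\delta,\eta$ are constants with $3\epsilon+4\delta+\eta<1$, then $C$ has no polynomial-size $(\epsilon,\delta)$-filter.*

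*Proof.* Let $P$ and $Q$ be uniform on $\{G_k=0\}$ and $\{G_k=1\}$. With probability $1-o(1)$ over $k$, both sets have density $1/2\pm o(1)$. So both distributions can be sampled from random labeled examples of $G_k$.

By Lemma 2, with probability at least $1-2\delta$ we have $P(A)\ge1-\epsilon$ and $Q(A)\le2\epsilon+\eta$. Hence
$$\mathbb E[P(A)-Q(A)]\ge1-3\epsilon-\eta-4\delta>0 .$$
Membership in $A$ then predicts $G_k$ at a fresh point with constant advantage, which contradicts weak pseudorandomness. ∎

**Theorem 4.** *Assume that one-way functions exist. For every $\epsilon<1/3$ there are $\delta>0$ and a tagged class that is PQ-learnable for every good seed but has no polynomial-size $(\epsilon,\delta)$-filter.*

*Proof.* Take $G$ weakly pseudorandom. By Eq. (1), Lemma 4 applies to $C_G$ with $\eta=2^{1-r}$. Choose $r$ large and $\delta$ small. Theorem 3 gives the PQ-learner. ∎

The value $1/3$ is attained by a randomized rule that ignores all data: reject with probability $1/3$, and otherwise guess the label.

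We can also determine the exact assumption under which labels are needed.

**Theorem 5.** *Allow all algorithms polynomial advice depending on $n$. The following are equivalent.*

1. *Every PQ-learnable class of polynomial-size circuits is label-free PQ-learnable.*
2. *Every PQ-learnable class of polynomial-size circuits is filterable.*
3. *Polynomial-size circuits are reliably learnable.*

*Proof.* The first statement implies the second by definition.

Assume the second. Let $G_k$ be the circuit with description $k$, or the zero function if $k$ is invalid. By padding and closure under complement, it suffices to give a positive reliable learner for $G$. Take $r=2$ and a good seed. By Theorem 3 and the assumption, $C_G$ is filterable.

Given $D$, form $P$ and $Q$ as in Theorem 2, and append uniform dummy bits. Run the filter, and set $h(x)=1$ if $(x,b)\notin A$ for some $b$. Let $G_k$ attain $\mathrm{opt}_+$, and apply Lemma 2 to $c_{k,0}$ and $c_{k,1}$. Then $\mathrm{false}^+_D(h)\le4P(\bar A)\le4\epsilon$. If $G_k(x)=1$ and $h(x)=0$, then by Eq. (1) half of the points $(x,b)$ lie in $A\cap\{c_{k,0}\ne c_{k,1}\}$. Therefore $\mathrm{false}^-_D(h)\le\mathrm{opt}_++4\epsilon$. This proves the third statement.

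Finally, assume the third statement and let $C$ be a PQ-learnable class of polynomial-size circuits. Taking $Q=P$ shows that $C$ is PAC learnable. Any sample has $2^{O(n)}$ distinct points, so boosting fits it exactly with a weighted majority of $O(n)$ weak hypotheses (Freund and Schapire, 1997). Thus $C$ is PAC learnable by a class $H\supseteq C$ of circuits of a fixed polynomial size. The class $C\oplus H$ also has polynomial-size circuits, so it is positive reliably learnable. Theorem 1 gives the first statement. ∎

The tags also separate the three levels of the original hierarchy.

**Corollary 1.** *Assume that one-way functions exist, and fix good seeds. Some class is PQ-learnable but not agnostically learnable, and some class is PAC learnable but not PQ-learnable.*

*Proof.* Take $G$ weakly pseudorandom and $r=2$. Let $D$ label a uniform point $(x,b)$ by $G_k(x)$. For random $k$, no efficient algorithm achieves error $1/3$ on $D$. But $c_{k,1}$ has error $1/4$, so $C_G$ is not agnostically learnable.

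For the second claim, take the constants and the functions $c'_k(x,b)=G_k(x)\mathbf 1[b\ne T_k(x)]$. Every positive example of $c'_k$ excludes a tag value. An online learner can predict 0 except on stored positive examples until it has $m$ exclusions at distinct inputs. It then tries the decoded concepts and the constants in turn. It makes polynomially many mistakes, so the class is PAC learnable.

On $D$, the concept $c'_k$ has no false positives and a false negative rate of at most $1/4$. So the class is not positive reliably learnable, and hence not PQ-learnable. ∎

### 4.3 Hardness of Filtering Modular Tests

A stronger assumption gives an explicit example close to parities. Let $\mathsf{MOD}_p$ consist of the functions $\mathbf 1[\langle w,x\rangle\equiv a \pmod p]$ on $\{0,1\}^n$. Boneh et al. (2018) conjecture that
$$G_k(x)=\big((\langle k,x\rangle\bmod2)+(\langle k,x\rangle\bmod3)\big)\bmod2,\qquad k\in\{0,1\}^n,$$
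is weakly pseudorandom.

**Lemma 5.** *$\mathsf{MOD}_2$ and $\mathsf{MOD}_3$ are each label-free PQ-learnable, and their union is PQ-learnable. Under the conjecture above, the union is not filterable.*

*Proof.* For $p\in\{2,3\}$, each concept in $\mathsf{MOD}_p$ is an $\mathbb F_p$-linear function of the vector of monomials of degree at most 2 in $x$. Accept $x$ when this vector lies in the span of the stored training vectors, whose labels then determine the label of $x$. The span grows $O(n^2)$ times, so the stopping rule of Theorem 3 gives a filter.

For the union, maintain both spans, and discard a modulus when the labels contradict it. Predict when all remaining moduli determine the same value. Each abstention enlarges a span or discards a modulus, so the same stopping rule gives a PQ-learner.

Finally, $G_k(x)=\mathbf 1[\langle k,x\rangle\equiv1 \pmod 2]\oplus\mathbf 1[\langle k,x\rangle\equiv1 \pmod 3]$. Apply Lemma 4 with $\eta=0$. ∎

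### 4.4 Hardness of Filtering with an ERM Oracle

Goldwasser et al. (2020) PQ-learn any class with polynomially many ERM calls. No such reduction exists for filters.

Let $X=\{0,1\}^n\times\{0,1\}$. Consider classes consisting of the constants and named functions $f_j,g_j$ for $j\in\{0,1\}^n$. These have VC dimension at most $n+2$. A *black-box filter* has $\mathsf{EX}(P)$, $\mathsf{EX}(Q)$ and two more oracles. One evaluates a named concept at a point. The other takes any weighted labeled sample and returns the name of an error minimizer, breaking ties by a fixed order on names.

The set $A$ may itself be described by an oracle algorithm. The filter's *cost* is the maximum number of oracle calls used to produce $A$ and test one point for membership. Other computation is free.

**Theorem 6.** *A black-box filter that is a $(1/10,1/10)$-filter for every such class has cost $q\ge2^n/20$.*

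*Proof.* Choose a uniform index $k$ and a uniformly random function $\zeta:\{0,1\}^n\to\{0,1\}$. Choose all named functions independently and uniformly, except that
$$g_k(x,b)=f_k(x,b)\oplus\zeta(x)\oplus b .$$
Let $P$ be uniform on $\{b=\zeta(x)\}$ and $Q$ uniform on its complement. Then $f_k=g_k$ on the support of $P$, and $f_k\ne g_k$ on the support of $Q$.

Run the filter. Draw a challenge point from $P$ or $Q$ with equal probability, and guess $P$ if it lies in $A$. By Lemma 2, the guess is right with probability at least $0.8\cdot(0.9+0.8)/2=0.68$.

Compare this with the *deleted run*, in which ERM ignores $f_k,g_k$ and their evaluations return 0. That run sees $\zeta$ only through the examples and the challenge. Unless the challenge repeats the $x$ of an example, its source is independent of the view. So the deleted run is right with probability at most $1/2+q/2^n$.

Let $B_f$ be the event that the deleted run evaluates $f_k$, or makes an ERM call on which $f_k$ would be preferred to the answer given. Define $B_g$ in the same way. Outside $B_f\cup B_g$, the real and deleted runs coincide.

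Taken alone, each of $f_k$ and $g_k$ is uniform and independent of everything used in the deleted run. Hence neither $\Pr[B_f]$ nor $\Pr[B_g]$ changes if we instead choose $g_k$ independently. In this modified experiment, the run with the full class is independent of $k$. Its queries and answers mention at most $q$ indices, so it mentions $k$ with probability at most $q/2^n$. It follows the deleted run until the first call that triggers $B_f$ or $B_g$, and that call mentions $k$. Thus each event has probability at most $q/2^n$.

Altogether $0.68\le1/2+3q/2^n$, which gives the bound. ∎

### 4.5 Algorithm for Filtering with Statistical Queries

Here we write labels and concepts with values $\pm1$. An *SQ agnostic learner* with accuracy $\alpha$ may draw unlabeled examples freely. It accesses labels by submitting circuits $\phi:X\to[-1,1]$ and receiving $\mathbb E[y\phi(x)]$ to within a tolerance $\tau\ge1/\mathrm{poly}(n,1/\alpha)$. It runs in polynomial time. For any valid answers, with probability at least $3/4$ it returns $h$ with
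$$\mathbb E[yh]\ge\max_{f\in C}\mathbb E[yf]-\alpha.$$
This includes the model of Kearns (1998), since every query has the form $\phi_0(x)+y\phi_1(x)$.

**Theorem 7.** *If $C$ has a distribution-free SQ agnostic learner, proper or not, then $C$ is label-free PQ-learnable.*

Answering all queries with zero produces, without labels, features that approximate the target. The filter then reweights $P$ and $Q$ until products of two features cannot tell them apart. Appendix B has the proof.

We leave open whether a standard assumption yields an agnostically learnable class that is not filterable. By Theorem 7, such a class could have no efficient SQ agnostic learner.

## A Proof from Section 4.1

*Proof of Lemma 3.* Each exclusion will be a linear equation in the coefficients of a polynomial $p_k$. We show that any $m$ such equations leave a space of dimension less than $t$, and then list the keys whose polynomials lie in that space.

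**Construction.** Set
$$J=2^r(2n+r),\qquad \Delta=Jr(2r^2n^2)^{r-1},\qquad \ell=rn^2\Delta,\qquad N=r(\ell+1),$$
$$t=JrN^{r-1},\qquad m=t(N+1)^r+1 .$$
All of these are polynomial in $n$. Since $N\le2r^2n^2\Delta$, we have $t\le\Delta^r$.

Identify $\{0,1\}^n$ with the field $\mathbb F=\mathrm{GF}(2^n)$ using a fixed basis. Let $a_i(k)\in\mathbb F$ consist of the first $i$ bits of $k$ followed by zeros. Let $E(k)\in\mathbb F_2^\ell$ list the bits of all the elements
$$a_i(k)^{j\Delta^s},\qquad 1\le i\le n,\quad 0\le j<\Delta,\quad 0\le s<r,$$
where $0^0=1$.

The seed specifies an $m$-wise independent uniform map $M:\{0,1\}^n\to\mathbb F_2^{r\times\ell}$. For example, use a random polynomial of degree less than $m$ over $\mathrm{GF}(2^{r\ell})$. Define
$$T_k(x)=M(x)E(k).$$

Let $\mathcal P$ be the space of multilinear polynomials of degree at most $r$ over $\mathbb F_2$ in the $N$ variables $(Y,\beta)\in\mathbb F_2^{r\times\ell}\times\mathbb F_2^r$. Its dimension is at most $(N+1)^r$. Writing $Y_s$ for the rows of $Y$, put
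$$p_k(Y,\beta)=\prod_{s=1}^r\big(1+\beta_s+\langle Y_s,E(k)\rangle\big).$$
This polynomial belongs to $\mathcal P$, and it equals 1 exactly when $YE(k)=\beta$. So for every key that we must list, $p_k$ lies in
$$V=\{p\in\mathcal P:\ p(M(x_i),\beta_i)=0\text{ for all }i\}.$$
A basis of $V$ can be computed by Gaussian elimination.

**The space $V$ is small.** We first show that the common zero set $Z$ of any $t$-dimensional subspace $W\subseteq\mathcal P$ has density at most $2^{-2n-r}$. This is the usual leading-monomial, or footprint, argument.

If $1\in W$, then $Z$ is empty. Otherwise, in graded lexicographic order, $W$ has $t$ distinct nonconstant leading monomials. Each shares a variable with at most $rN^{r-1}$ of them, itself included. We can therefore greedily choose $J$ of them, $\mu_1,\dots,\mu_J$, on pairwise disjoint sets of variables.

On $Z$, each $\mu_j$ equals a sum of smaller monomials. The same holds for any multilinear multiple of $\mu_j$, because multiplication preserves the order and replacing $z^2$ by $z$ lowers the degree. By induction, the functions on $Z$ are spanned by the multilinear monomials divisible by no $\mu_j$. These functions form a space of dimension $|Z|$, so
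$$|Z|\le2^N\prod_{j=1}^J\big(1-2^{-\deg\mu_j}\big)\le2^N(1-2^{-r})^J\le2^{N-2n-r}.$$

It follows that at most a $2^{-2n}$ fraction of matrices $Y$ have $(Y,\beta)\in Z$ for some $\beta$. For fixed $W$ and fixed distinct $x_1,\dots,x_m$, the probability that every $M(x_i)$ is such a matrix is at most $2^{-2nm}$. There are at most $2^{t(N+1)^r}=2^{m-1}$ choices of $W$, and at most $2^{nm}$ choices of inputs. The union bound is $2^{m-1-nm}\le2^{-n}$.

Outside this event, $\dim V<t$ simultaneously for all choices of the pairs $(x_i,\beta_i)$. Fix such a seed.

**Listing the keys.** For $a\in\mathbb F$, let $v(a)=(a^e)_{0\le e<\Delta^r}$. We claim that for each $i$ there is an efficiently computable $\mathbb F_2$-linear map $\Lambda_i:\mathcal P\to\mathbb F^{\Delta^r}$ such that
$$\Lambda_i(p_k)=v(a_i(k))\quad\text{for all }k.$$
Indeed, writing $e$ in base $\Delta$ expresses $a_i(k)^e$ as a product of $r$ field elements listed in $E(k)$. Expanding in the basis of $\mathbb F$ gives a fixed linear combination of products $E(k)_{l_1}\cdots E(k)_{l_r}$. Such a product is the coefficient of $Y_{1,l_1}\cdots Y_{r,l_r}$ in $p_k$. This proves the claim.

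Say that an $i$-bit prefix, padded with zeros to an element $a\in\mathbb F$, *passes* if $v(a)\in\Lambda_i(V)$. This can be tested by linear algebra. If $p_k\in V$, then every prefix of $k$ passes.

By the Vandermonde determinant, the vectors $v(a)$ for any $t\le\Delta^r$ distinct elements $a$ are linearly independent over $\mathbb F$, and hence over $\mathbb F_2$. Since $\dim\Lambda_i(V)<t$, fewer than $t$ prefixes of each length pass.

Start from the empty prefix. At each length, extend every surviving prefix by both bits and keep the extensions that pass. This takes at most $2nt$ tests. It ends with fewer than $t$ keys, including every $k$ with $p_k\in V$. ∎

## B Proof from Section 4.5

For a list $\Phi$ of functions $X\to[-1,1]$, write
$$K(\Phi,B)=\Big\{\sum_{\phi\in\Phi}a_\phi\phi:\ \sum_\phi|a_\phi|\le B\Big\}.$$

**Lemma 6.** *Suppose that $C$ has an SQ agnostic learner. Given $\alpha,\delta$ and unlabeled examples from any distribution $D$ on $X$, one can efficiently compute a list $\Phi$ and a number $1\le B\le\mathrm{poly}(n,1/\alpha)$ with the following property. For each $f\in C$, with probability at least $1-\delta$, some $p\in K(\Phi,B)$ satisfies $\mathbb E_D|f-p|\le\alpha$.*

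*Proof.* Run the learner with accuracy $\alpha/2$, enforce its time bound, and answer every query with 0. Let $S$ be the random list of its queries and its output. Let $\tau\le1$ be its tolerance, and put $B=2/\tau$. Write $\langle\cdot,\cdot\rangle$ for the inner product under $D$.

Fix $\psi:X\to[-1,1]$, and consider labels with $\mathbb E[y\mid x]=\psi(x)$. Give the learner an oracle that answers 0 whenever this is valid. Its run coincides with the zero-answer run unless some query in $S$ has $|\langle\psi,\phi\rangle|>\tau$. So with probability at least $3/4$,
$$\max_{\phi\in S}|\langle\psi,\phi\rangle|\ge\min\{\tau,\ \langle\psi,f\rangle-\alpha/2\}.$$
Since $\langle\psi,f\rangle\le1$, this implies
$$\langle\psi,f\rangle\le\alpha/2+B\,\mathbb E_S\max_{\phi\in S}|\langle\psi,\phi\rangle|.\tag{2}$$

There are finitely many possible lists $S$. Let $K^*$ be the compact convex set of all averages $\mathbb E_S[p_S]$ with $p_S\in K(S,B)$. The last term of Eq. (2) equals $\max_{p\in K^*}\langle\psi,p\rangle$. By the minimax theorem,
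$$\min_{p\in K^*}\mathbb E_D|f-p|=\max_\psi\min_{p\in K^*}\langle\psi,f-p\rangle\le\alpha/2 .$$

Let $p^*=\mathbb E_S[p_S]$ attain the minimum. Take $R=\lceil(2B/(\alpha\delta))^2\rceil$ independent lists $S_1,\dots,S_R$, and output their union $\Phi$. The average of the $p_{S_i}$ lies in $K(\Phi,B)$. Its expected $L_1(D)$ distance from $p^*$ is at most $B/\sqrt R\le\alpha\delta/2$. Markov's inequality completes the proof. ∎

*Proof of Theorem 7.* Put $D=(P+Q)/2$, $\lambda=\epsilon/4$ and $\alpha=\lambda\epsilon/14$. There are four randomized steps below: two uses of Lemma 6, a reweighting and a regression. Each is run with failure probability $\delta/4$, and we assume that all succeed.

**The filter.** Apply Lemma 6 with accuracy $\alpha$ to get $(\Phi,B)$. Apply it again with accuracy $\alpha/B$ to get $(\Phi',B')$. Set
$$\beta=\frac{\alpha}{BB'},\qquad \mathcal T=\{1\}\cup\{\phi\phi':\phi\in\Phi,\ \phi'\in\Phi'\}.$$
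For a function $s:X\to[0,1]$, define the linear functional
$$\nu(\theta)=\lambda\,\mathbb E_Q[(1-s)\theta]-\mathbb E_P[s\theta].$$

We find $s$ such that $|\nu(\theta)|\le\beta$ for every $\theta\in\mathcal T$. Start from $s=0$, and estimate each $\nu(\theta)$ to within $\beta/4$ from fresh unlabeled examples. If some $\theta\in\pm\mathcal T$ has an estimate above $3\beta/4$, replace $s$ by $s+\beta\theta/4$, clip it to $[0,1]$, and repeat. Otherwise stop.

An update has $\nu(\theta)\ge\beta/2$. It therefore lowers the nonnegative potential $\lambda\,\mathbb E_Q(1-s)^2+\mathbb E_Ps^2$ by at least $\beta^2/4-\beta^2/8$ before clipping, and clipping cannot raise the potential. So there are at most $8/\beta^2$ updates.

The filter returns $A=\{s\le1/2\}$. The test $\theta=1$ gives
$$P(\bar A)\le2\,\mathbb E_Ps\le2(\lambda+\beta)\le\epsilon .$$

**The predictor.** Write $z_+=\max\{z,0\}$, and consider the convex objective
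$$L(p)=\mathbb E_P|f-p|+\mathbb E_Q(|p|-1)_+ .$$
Since $L(p)\le2\,\mathbb E_D|f-p|$, its minimum over $K(\Phi,B)$ is at most $2\alpha$. The losses are 1-Lipschitz in $p(x)$, and both $B$ and $|\Phi|$ are polynomial. By uniform convergence, a linear program on polynomially many fresh examples finds $\hat p\in K(\Phi,B)$ with $L(\hat p)\le3\alpha$. The predictor returns $h=\mathrm{sgn}(\hat p)$.

**The error.** Choose $p'\in K(\Phi',B')$ with $\mathbb E_D|f-p'|\le\alpha/B$. We have $|\hat p|\le B$, and $|\nu(\theta)|\le2\,\mathbb E_D|\theta|$ for every function $\theta$. Hence
$$|\nu(1-f\hat p)|\le|\nu(1)|+|\nu(p'\hat p)|+|\nu((f-p')\hat p)|\le\beta+BB'\beta+2\alpha\le4\alpha .$$

The function $w=1-f\hat p+(|\hat p|-1)_+$ is nonnegative, and it is at least 1 wherever $h\ne f$. Also $|1-f\hat p|=|f-\hat p|$. Therefore
$$\begin{aligned}\frac\lambda2\,Q(A\cap\{h\ne f\})&\le\lambda\,\mathbb E_Q[(1-s)w]\\&\le\nu(1-f\hat p)+\mathbb E_P[s(1-f\hat p)]+\mathbb E_Q(|\hat p|-1)_+\\&\le4\alpha+L(\hat p)\le7\alpha .\end{aligned}$$
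By the choice of $\alpha$, the test error is at most $\epsilon$. ∎
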